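\documentclass[aps,prx,amsmath,amssymb,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Composing time-reversal-symmetric random gates:\\ exact laws and three-step mixing in large even dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many random time-reversal-symmetric gates must be composed to obtain a generic one. For even dimension $N$, we determine the exact law of any product of independent gates from the circular orthogonal and symplectic ensembles (COE and CSE). As $N\to\infty$, the total variation distance to the circular unitary ensemble (CUE) tends to one for two gates, but is asymptotic to $1/(\sqrt{2\pi}N)$ for three. Five gates have a density uniformly within $O(N^{-2})$ of the Haar density. The upper bounds extend to all ensembles invariant under unitary congruence. The results rest on a characteristic rotation in $\mathrm{SO}(N+1)$ attached to each gate, which also yields exact identities at finite $N$. For instance, two COE gates change the conjugacy class of this rotation exactly as a commutator of two Haar rotations does. For brickwork circuits, we prove that all singular values of the averaged replica operator of two gate layers enclosing a measurement layer are ordered as CUE $\le$ COE $\le$ CSE, for every system size, replica number and measurement rate.
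\end{abstract}
\maketitle

\section{Introduction}

Random unitary gates provide minimal models of complex quantum dynamics. Arranged into circuits they generate entanglement, and in competition with measurements they give rise to an entanglement transition \cite{Li,Skinner}. Time-reversal symmetry enters these models through Dyson's three circular ensembles \cite{Dyson}. The circular unitary ensemble (CUE) describes gates without this symmetry. The orthogonal and symplectic ensembles (COE and CSE) describe gates for which time reversal squares to $+1$ and $-1$.

Kalsi, Romito and Schomerus \cite{KRS} compared circuits built from the three ensembles. Using a characteristic entanglement matrix $V$, they showed that the mean entangling power of a two-qubit gate decreases in the order CUE, COE, CSE, which is not monotonic in Dyson's index $\beta=2,1,4$. They observed the same order numerically for the critical measurement rate. They also found that the squared eigenvalues of the antisymmetric matrices underlying the CSE form a CUE spectrum of half the size. Later work has treated the replica theory of COE circuits \cite{Khanna}, and operator spreading with orthogonal or symplectic symmetry \cite{Tan}.

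A circuit multiplies its gates, and neither the COE nor the CSE is closed under multiplication. This raises the question of what these ensembles turn into when they are composed. The closest earlier work is due to Po\'zniak, \.Zyczkowski and Ku\'s \cite{PZK}. They showed that a product of two COE matrices still has a COE spectrum, and conjectured from numerical data that a product of three has CUE eigenvalue statistics in large dimension. They left the laws of both products undetermined, and did not consider CSE factors. Moments of a fixed order can be computed by Weingarten calculus \cite{BB,Matsumoto}. In this way, certain moments of COE matrices twisted by permutations have been shown to approach CUE values \cite{Berkolaiko}. In a different model, three Hamiltonian evolutions reproduce Haar frame potentials of fixed order \cite{Zhou}. Results of fixed order do not, however, control the full distribution of a gate.

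Here we solve the composition problem in every even dimension $N$. We attach to each gate a conjugacy class of $\mathrm{SO}(N+1)$, its characteristic rotation, and express the law of any product through it. This produces exact identities that connect products of COE and CSE gates with commutators of random rotations and with squares of CUE gates. It also shows that for large $N$ two such gates are almost perfectly distinguishable from a CUE gate, whereas three are almost indistinguishable from it, even given the complete matrix. In particular, the conjecture on three COE factors holds in total variation along even $N$. Finally, the order found in Ref.~\cite{KRS} turns out to hold in every irreducible representation of the unitary group, which gives rigorous comparisons between circuits.

Our main input from representation theory is Jantzen's character formula \cite{Jantzen,KLP}. The dimension identities that we use are also known. They occur in the signature formula of Kalinov, Vogan and Xu \cite{KVX} and in factorisations of Schur functions \cite{CK,AB}. Bounding the distance to equilibrium by a sum over representations is the method of Diaconis and Shahshahani \cite{DS81}, applied to rotation groups by Rosenthal \cite{Rosenthal}. Our contributions are the composition identities, the sharp mixing theorem and the comparison of circuits.

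Section~\ref{sec:local} introduces the characteristic rotation and treats products of gates that act on the same degrees of freedom. Section~\ref{sec:circuit} turns to brickwork circuits, and Section~\ref{sec:conclusions} contains our conclusions. Appendices~\ref{app:char} and \ref{app:sum} supply the character formula and the estimates of the sums over representations.

\section{\label{sec:local}Local gate composition}

Throughout, $N=2n$ is even and $J$ is a real antisymmetric unitary matrix. A star denotes complex conjugation, and $\sim$ denotes equality in law. Distinct random factors in a product are always independent. For $W$ in the CUE, the matrices
\begin{equation}
S=W^TW,\qquad A=W^TJW,\qquad Q=J^{-1}A
\end{equation}
define the COE, the antisymmetric ensemble $\mathrm A$ of Ref.~\cite{KRS}, and the CSE.

We call a random gate $U\in\mathrm U(N)$ \emph{invariant} if $G^TUG\sim U$ for every fixed $G\in\mathrm U(N)$. Examples are $W$, $S$, $A$, and more generally $W^TZW$ for any fixed unitary $Z$. Invariance means that $UG\sim G^*U$. Fixed unitaries inserted anywhere in a product of invariant gates can therefore be moved to the left, where they only translate its law. This applies in particular to the factor $J^{-1}$ in a CSE gate.

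We first characterise a fixed gate, then obtain the exact statistics of products, and finally measure their distance from the CUE.

\subsection{Characteristic rotation of a fixed gate}

By Wigner's normal form for antiunitary operators \cite{Wigner}, a congruence $U\to G^TUG$ brings any $U\in\mathrm U(2n)$ to a direct sum of $n$ blocks $\left(\begin{smallmatrix}0&1\\-x_j&0\end{smallmatrix}\right)$ with $|x_j|=1$. The matrix $-UU^*$ changes by a similarity transformation under congruence, so its eigenvalues are $x_j^{\pm1}$. We define the \emph{characteristic rotation} as
\begin{equation}
R(U)=\text{the conjugacy class in $\mathrm{SO}(N+1)$ with eigenvalues }1,x_1^{\pm1},\dots,x_n^{\pm1}.
\end{equation}
Antisymmetric gates give the identity, while symmetric gates give $\mathrm{diag}(1,-1,\dots,-1)$.

To see what this rotation encodes, let $\mu=(\mu_1\ge\dots\ge\mu_n\ge0)$ be a partition of size $|\mu|=\sum_j\mu_j$. It labels an irreducible character $o_\mu$ of $\mathrm{SO}(N+1)$. It also labels the irreducible representation $\pi_\mu$ of $\mathrm U(N)$ with highest weight
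\[
(\mu_1,\dots,\mu_n,-\mu_n,\dots,-\mu_1),
\]
whose dimension we denote by $d_\mu$. The $\pi_\mu$ are precisely the self-conjugate irreducible representations of $\mathrm U(N)$. With $\rho_j=n-j+\frac12$ and $l_j=\mu_j+\rho_j$, we set
\begin{equation}\label{eq:DF}
F_\mu=\prod_{i<j}\frac{l_i^2-l_j^2}{\rho_i^2-\rho_j^2},\qquad
D_\mu=F_\mu\prod_{j}\frac{l_j}{\rho_j}\ \ge F_\mu .
\end{equation}
By Weyl's formula, $D_\mu$ is the dimension of the $\mathrm{SO}(N+1)$ representation. The first values are
\begin{equation}\label{eq:values}
\begin{array}{c|ccc}
\mu&(1)&(2)&(1,1)\\ \hline
D_\mu&\ N+1\ &\ N(N+3)/2\ &\ N(N+1)/2\ \\
F_\mu&N-1&N(N-1)/2&N(N-3)/2
\end{array}
\end{equation}
The two groups are linked by the following form of Jantzen's theorem, derived in Appendix~\ref{app:char}.

\begin{lemma}\label{lem:char}
For each $\mu$ there is a unitary operator $C_\mu$ with $C_\mu^2=1$ such that, for all $U\in\mathrm U(N)$,
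\begin{equation}\label{eq:twist}
C_\mu\pi_\mu(U)C_\mu=\pi_\mu(U^*),\qquad \tr[\pi_\mu(U)C_\mu]=o_\mu(R(U)).
\end{equation}
Furthermore, $\tr C_\mu=(-1)^{|\mu|}F_\mu$ and $d_\mu=D_\mu F_\mu$.
\end{lemma}

\subsection{Exact statistics of products of random gates}

By the Peter--Weyl theorem, the law of a random gate is determined by its averages in all irreducible representations. For invariant gates, each of these averages reduces to a single number.

\begin{theorem}\label{thm:fourier}
Let $U$ be invariant. Its average vanishes in every irreducible representation that is not self-conjugate, and
\begin{equation}\label{eq:fourier}
\E\,\pi_\mu(U)=c_\mu C_\mu,\qquad c_\mu=\frac{\E\,o_\mu(R(U))}{D_\mu F_\mu},\qquad |c_\mu|\le\frac1{F_\mu}.
\end{equation}
For $\mu\neq0$,
\begin{equation}\label{eq:three}
c_\mu=\begin{cases}
0&\text{(CUE)},\\
(-1)^{|\mu|}/D_\mu&\text{(COE)},\\
1/F_\mu&\text{(ensemble $\mathrm A$)}.
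\end{cases}
\end{equation}
For a CSE gate, $\E\,\pi_\mu(Q)=F_\mu^{-1}\pi_\mu(J^{-1})C_\mu$.
\end{theorem}

\begin{proof}
We may replace $U$ by $WUW^T$, with $W$ an independent CUE matrix. For an irreducible representation $\pi$ and fixed $U$, the average of $\pi(W)\pi(U)\pi(W^*)^{-1}$ intertwines $G\mapsto\pi(G^*)$ with $\pi$. By Schur's lemma it vanishes unless $\pi$ is self-conjugate. For $\pi=\pi_\mu$ it equals
\[
\E_W\big[\pi_\mu(W)\,\pi_\mu(U)C_\mu\,\pi_\mu(W)^{-1}\big]C_\mu=d_\mu^{-1}\tr[\pi_\mu(U)C_\mu]\,C_\mu .
\]
Lemma~\ref{lem:char} and $|o_\mu|\le D_\mu$ now give Eq.~\eqref{eq:fourier}. The special cases follow from $o_\mu(R(S))=\tr C_\mu$ and $o_\mu(R(A))=D_\mu$.
\end{proof}

Since $D_\mu\ge F_\mu$, the memory retained by a gate grows in the order CUE, COE, CSE in every representation. No invariant ensemble retains more than the CSE.

Now let $P=U_1\cdots U_k$ be a product of invariant gates with coefficients $c^{(i)}_\mu$. Then $\E\,\pi_\mu(P)=\kappa_\mu C_\mu^k$, where $\kappa_\mu=\prod_ic_\mu^{(i)}$. This determines the law of $P$, and shows that it does not depend on the order of the factors. Whenever $\sum_\mu d_\mu^2\kappa_\mu^2<\infty$, Fourier inversion gives the density of $P$ with respect to Haar measure,
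\begin{equation}\label{eq:density}
f(U)=\sum_\mu d_\mu\kappa_\mu\,\phi_\mu(U),\qquad
\phi_\mu(U)=\begin{cases}o_\mu(R(U))&(k\text{ odd}),\\ \tr\pi_\mu(U)&(k\text{ even}).\end{cases}
\end{equation}
The functions $\phi_\mu=\tr[\pi_\mu C_\mu^k]$ are real. They are orthonormal by Schur orthogonality, so the series converges in $L^2$.

The values in Eq.~\eqref{eq:three} also arise for quite different random matrices, which leads to exact identities. One of them concerns the characteristic entanglement matrix of Ref.~\cite{KRS}. For an even number $m$ of qubits, this is
\begin{equation}
V(U)=YU^TYU,\qquad Y=\sigma_y^{\otimes m}.
\end{equation}

\begin{theorem}\label{thm:identities}
Let $S,S_i$ be COE gates, $Q,Q_i$ CSE gates, and $W,W_i$ CUE gates, of any even dimension $N$.
\begin{enumerate}
\item[(a)] Fix $Z\in\mathrm U(N)$ and $z\in R(Z)$. Then $R(S_1S_2Z)$ has the law of the conjugacy class of $ghg^{-1}h^{-1}z$, where $g,h$ are independent Haar elements of $\mathrm{SO}(N+1)$.
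\item[(b)] $S_1S_2Q_1Q_2\sim W_1^2W_2^2$.
\item[(c)] If $N=2^m$ with $m$ even and $J=i\sigma_y\otimes1$, then the spectra of $V(SQ)$ and $V(W^2)$ have the same law.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\E\,\pi_\mu(S_1S_2)=D_\mu^{-2}$. By Eq.~\eqref{eq:twist},
\[
\E\,o_\mu(R(S_1S_2Z))=D_\mu^{-2}o_\mu(z).
\]
Let $\sigma$ be the representation of $\mathrm{SO}(N+1)$ with character $o_\mu$. Schur orthogonality gives $\E_g\sigma(ghg^{-1})=o_\mu(h)/D_\mu$ and $\E_h[o_\mu(h)\sigma(h^{-1})]=1/D_\mu$. Hence $\E\,o_\mu(ghg^{-1}h^{-1}z)=D_\mu^{-2}o_\mu(z)$ as well, which is Frobenius's commutator formula. The averages of all characters determine the law of a conjugacy class.

(b) As $J$ is real, $\pi_\mu(J)$ commutes with $C_\mu$. Also $\pi_\mu(J^2)=\pi_\mu(-1)=1$. The left-hand side therefore has the average $(D_\mu F_\mu)^{-2}=d_\mu^{-2}$ in $\pi_\mu$, and zero in all other irreducible representations. In an irreducible representation $\pi$ of dimension $d$, we have $\E\,\pi(W^2)=\nu/d$, where $\nu$ is the Frobenius--Schur indicator. It equals $\pm1$ for self-conjugate $\pi$ and vanishes otherwise. Thus the averages of both sides agree.

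(c) The matrix $Y$ is real, symmetric and unitary. Consequently the group $\mathcal O=\{G\in\mathrm U(N):G^TYG=Y\}$ is conjugate to $\mathrm O(N)$. It contains $J$, and
\[
V(G_1UG_2)=G_2^{-1}V(U)G_2\qquad(G_1,G_2\in\mathcal O).
\]
It thus suffices to show that $G_1SQG_2\sim G_1W^2G_2$ for independent Haar elements $G_1,G_2$ of $\mathcal O$. Both averages vanish in representations that are not self-conjugate. In $\pi_\mu$ they are $(-1)^{|\mu|}d_\mu^{-1}\Pi$ and $\nu d_\mu^{-1}\Pi$, where $\Pi$ projects onto the $\mathcal O$-fixed vectors.

An irreducible representation of $\mathrm U(N)$ has nonzero $\mathrm O(N)$-fixed vectors only if all entries of its highest weight are even, and these vectors then form a line \cite{GW}. If $\Pi\ne0$, it follows that $|\mu|$ is even. It also follows that $\nu=1$, because an invariant quaternionic structure would preserve the fixed space and force its dimension to be even.
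\end{proof}

For $Z=J$, part (a) says that the eigenvalues of the $N\times N$ matrix $S_1S_2JS_1^{-1}S_2^{-1}J^{-1}$, together with one extra eigenvalue $1$, are distributed as those of a commutator in $\mathrm{SO}(N+1)$. Commutators of random orthogonal matrices are studied in Ref.~\cite{Palheta}.

The entangling power of composite two-qubit gates provides a check. It is governed by $t=|\tr V|^2/16$ \cite{KRS}. We can write $t=|\langle y|U\otimes U|y\rangle|^2$, where $|y\rangle=\frac12\sum_{ij}Y_{ij}|ij\rangle$ is a real unit vector in the ten-dimensional symmetric subspace. The operators on this subspace carry $\pi_0\oplus\pi_{(1)}\oplus\pi_{(2)}$. Transposition acts on each summand as $\pm C_\mu$. Its total trace is $10=1+3+6$, so it acts as $+C_{(2)}$ on the last one.

The projector $|y\rangle\langle y|$ is fixed by transposition and by $\mathcal O$. It therefore has no component in $\pi_{(1)}$, and its other two components have squared norms $1/10$ and $9/10$. For a product of $a$ COE gates and $b$ CSE gates, Theorem~\ref{thm:fourier} then gives
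\begin{equation}
\E\,t=\frac1{10}+\frac9{10}\,14^{-a}\,6^{-b}.
\end{equation}
For single gates we recover the values $23/140$ and $1/4$ of Ref.~\cite{KRS}.

\subsection{Approach to the circular unitary ensemble}

Let $\delta$ be the total variation distance between the law of a product and Haar measure, so that $\delta=\frac12\|f-1\|_1$ if a density exists. It bounds the difference between the probabilities of any experimental outcome, however often the gate is used in the experiment. To evaluate it we need to control all representations at once. The following estimate is proved in Appendix~\ref{app:sum}.

\begin{lemma}\label{lem:sum}
For sufficiently large even $N$ we have $F_\mu\ge N^2/3$ whenever $|\mu|\ge2$, and
\begin{equation}
\sum_{|\mu|\ge2}\frac{D_\mu^2}{F_\mu^4}=O(N^{-4}).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:mixing}
Consider a product of $k$ independent random gates, with arbitrary fixed unitaries inserted anywhere. Let $k$ be fixed and $N\to\infty$ through even values.
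\begin{enumerate}
\item[(a)] If $k=2$ and each gate is from the COE or the CSE, then $\delta\to1$.
\item[(b)] If $k\ge3$ and each gate is from the COE or the CSE, then
\begin{equation}\label{eq:tv}
\delta=(\gamma_k+o(1))\,N^{2-k},\qquad
\gamma_k=\begin{cases}1/\sqrt{2\pi}&(k\text{ odd}),\\ 1/e&(k\text{ even}).\end{cases}
\end{equation}
For arbitrary invariant gates the right-hand side is an upper bound, uniformly in their laws.
\item[(c)] If $k\ge5$ and each gate is invariant or from the CSE, then $\|f-1\|_\infty\le(1+o(1))N^{-2}$. For four COE gates, or four CSE gates, $\|f\|_\infty\ge2-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Translations do not affect any of these quantities. We therefore omit the fixed unitaries and replace each CSE gate by a gate from the ensemble $\mathrm A$.

(a) For an invariant gate $U$, the product $W^TZW\,U$ is similar to $ZWUW^T\sim ZU$. Hence $SA$ has the spectrum of an antisymmetric matrix, and its trace vanishes. Likewise, $A_1A_2$ has the doubly degenerate spectrum of a CSE matrix. Both properties have Haar probability zero, so $\delta=1$ in these cases.

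The product $S_1S_2$ has a COE spectrum, as observed in Ref.~\cite{PZK}. For fixed $M$, the variables $\tr U^j/\sqrt j$ with $1\le j\le M$ converge to independent centred complex Gaussians, with variance $2$ in the COE and $1$ in the CUE \cite{DS94,JM}. Consider the event
\[
\frac1M\sum_{j=1}^M\frac{|\tr U^j|^2}{j}>\frac32 .
\]
As $N\to\infty$ and then $M\to\infty$, its probability tends to one in the COE and to zero in the CUE.

(b) We have $d_\mu^2\kappa_\mu^2\le D_\mu^2F_\mu^{2-2k}$. By Lemma~\ref{lem:sum}, the terms with $|\mu|\ge2$ in Eq.~\eqref{eq:density} have total squared $L^2$ norm at most
\[
\Big(\frac{3}{N^2}\Big)^{2k-6}\sum_{|\mu|\ge2}\frac{D_\mu^2}{F_\mu^4}=O(N^{8-4k}).
\]
The density therefore exists, and
\begin{equation}\label{eq:leading}
\delta=\tfrac12(N^2-1)\,|\kappa_{(1)}|\,\|\phi_{(1)}\|_1+O(N^{4-2k}).
\end{equation}
Here $|\kappa_{(1)}|\le(N-1)^{-k}$ in general, while $|\kappa_{(1)}|\ge(N+1)^{-k}$ for COE and CSE gates.

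For even $k$, we have $\phi_{(1)}(W)=|\tr W|^2-1$. This converges in law to $X-1$, with $X$ exponential of mean one. For odd $k$, we have $\phi_{(1)}(W)=\tr R(W)$. Since $\E\,o_\mu(R(W))=0$ for all $\mu\ne0$, the class $R(W)$ is that of a Haar rotation. Its trace converges to a standard real Gaussian \cite{DS94,Johansson}. In both cases $\|\phi_{(1)}\|_2=1$, so the first absolute moments also converge. Their limits are $2/e$ and $\sqrt{2/\pi}$, respectively. Inserting them into Eq.~\eqref{eq:leading} proves (b).

(c) For $k=5$ we use $|\phi_\mu|\le D_\mu$ to obtain
\[
\|f-1\|_\infty\le\sum_{\mu\ne0}\frac{D_\mu^2}{F_\mu^4}=\frac{(N+1)^2}{(N-1)^4}+O(N^{-4}).
\]
Further factors convolve $f-1$ with a probability measure, which cannot increase this norm.

For four gates of the same type, all $\kappa_\mu$ are positive. We test $f$ against the heat kernel of $\mathrm U(N)$. This is a probability density of the form $\sum_\pi e^{-s\lambda_\pi}(\dim\pi)\tr\pi$, with $s>0$ and $\lambda_\pi\ge0$. It gives
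\[
\|f\|_\infty\ge\sum_\mu e^{-s\lambda_{\pi_\mu}}d_\mu^2\kappa_\mu .
\]
Keeping $\mu=0,(1)$ and letting $s\to0$ yields $\|f\|_\infty\ge1+(N^2-1)^2/(N+1)^4$.
\end{proof}

Part (c) means that five gates reproduce the Haar average of every nonnegative observable with relative error $O(N^{-2})$. They thus form a relative-error unitary design of all orders simultaneously.

Eigenvalues equilibrate faster than the full matrix. Theorem~\ref{thm:fourier} gives
\[
\E\tr\pi_\mu(S_1S_2S_3)=F_\mu/D_\mu^3=\E\tr\pi_\mu(S_1S_2S_3S_4),
\]
so three and four COE gates have exactly the same eigenvalue law. The density of the fourfold product depends only on the eigenvalues. By part (b), the total variation distance between the eigenvalue laws of $S_1S_2S_3$ and of the CUE is therefore
\begin{equation}
\delta_{\mathrm{spec}}=(1/e+o(1))\,N^{-2}.
\end{equation}
Along even $N$, this proves the large-dimension conjecture in entry C2 of Table~I of Ref.~\cite{PZK}, with its sharp rate.

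For the COE, three gates already mix well on two qubits. Bounding the series \eqref{eq:density} at $N=4$ gives $\delta<0.065$, as shown at the end of Appendix~\ref{app:sum}.

\section{\label{sec:circuit}Comparison of quantum circuits}

In an extended system, successive gates overlap only partially, and the product formula no longer applies. Theorem~\ref{thm:fourier} nevertheless allows us to compare the ensembles to all orders.

\subsection{Model}

We use the circuit of Ref.~\cite{KRS}, a chain of an even number $L$ of qubits with independent two-qubit gates acting alternately on odd and even bonds. The boundary conditions may be periodic or open. After each gate layer, every qubit is measured in the computational basis with probability $p$.

Averages over $r$ replicas involve the representation $U^{\otimes r}\otimes U^{*\otimes r}$ \cite{Bao,Jian}. Let $\mathcal L_1$ and $\mathcal L_2$ be its averages over the odd and even gate layers. A measurement layer acts on the unnormalised replicated state as
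\begin{equation}
\mathcal M=\bigotimes_{\text{sites}}\Big[(1-p)\,1+p\sum_{s=0,1}(|s\rangle\langle s|)^{\otimes2r}\Big].
\end{equation}
We write $s_1\ge s_2\ge\cdots$ for the singular values of $\mathcal L_2\mathcal M\mathcal L_1$. For $p=0$, convergence to a unitary $r$-design is controlled by the gap
\begin{equation}
\Delta=1-\|\mathcal L_2\mathcal L_1-\mathcal H\|,
\end{equation}
where the projector $\mathcal H$ is the average over Haar unitaries on the whole chain.

\subsection{Ordering of the ensembles}

\begin{theorem}\label{thm:circuit}
For all $L$, $r$, $p$ and $j$,
\begin{equation}\label{eq:order}
s_j^{\mathrm{CUE}}\le s_j^{\mathrm{COE}}\le s_j^{\mathrm{CSE}}.
\end{equation}
For any invariant gate ensemble, $s_j$ lies between the CUE and CSE values. For $p=0$,
\begin{equation}\label{eq:gaps}
\tfrac45\Delta^{\mathrm{CUE}}\le\Delta^{\mathrm{COE}}\le\Delta^{\mathrm{CUE}},\qquad
\tfrac12\Delta^{\mathrm{CUE}}\le\Delta^{\mathrm{CSE}}\le\Delta^{\mathrm{COE}}.
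\end{equation}
\end{theorem}

\begin{proof}
Decompose the replicas of one bond into irreducible representations of $\mathrm U(4)$. By Theorem~\ref{thm:fourier}, the averaged gate $\mathcal G$ equals $|c_\mu|$ times a unitary on each copy of $\pi_\mu$, and vanishes on the other summands. For the CSE, $|c_\mu|$ stands for $1/F_\mu$.

Suppose that a second ensemble has $|c'_\mu|\le|c_\mu|$ for all $\mu$. Block by block, we then find contractions $X,X'$ with $\mathcal G'=X\mathcal G=\mathcal GX'$. Taking tensor products over the bonds of each layer gives contractions $\mathcal X,\mathcal X'$ such that
\[
\mathcal L_2'\mathcal M\mathcal L_1'=\mathcal X\,(\mathcal L_2\mathcal M\mathcal L_1)\,\mathcal X'.
\]
Multiplication by a contraction does not increase any singular value. Equations~\eqref{eq:DF}, \eqref{eq:fourier} and \eqref{eq:three} now prove the statements about $s_j$. They also prove the upper bounds in Eq.~\eqref{eq:gaps}, since for $p=0$ we have $1-\Delta=s_j$ with $j=1+\operatorname{rank}\mathcal H$.

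For the lower bounds, let $\epsilon=\max_{\mu\ne0}|c_\mu|$. Both $D_\mu$ and $F_\mu$ are nondecreasing in the variables $\mu_1-\mu_2$ and $\mu_2$. The maximum is thus attained at $(1)$ or $(1,1)$. Equation~\eqref{eq:values} gives $\epsilon=1/5$ for the COE and $\epsilon=1/2$ for the CSE.

Let $P_i$ be the CUE version of $\mathcal L_i$, which is an orthogonal projector. The operator $\mathcal L_i$ is the identity on the range of $P_i$. It preserves the orthogonal complement and has norm at most $\epsilon$ there. Hence
\[
\mathcal L_i=X_iB_i=B_iX_i,\qquad B_i=P_i+\epsilon(1-P_i),
\]
with contractions $X_i$. All these operators commute with $\mathcal H$, and from now on we restrict them to its kernel. Then $1-\Delta\le\|B_2B_1\|$, while $g=\|P_2P_1\|$ equals $1-\Delta^{\mathrm{CUE}}$.

By Jordan's lemma, $P_1$ and $P_2$ decompose simultaneously into blocks of size at most two. On a block of size one, $B_2B_1$ is at most $\epsilon$, unless $g=1$. On a block of size two, both projectors have rank one, with overlap $x=\|P_2P_1\|\le g$. On this block, $B_2B_1$ has determinant $\epsilon^2$ and squared Hilbert--Schmidt norm $(1+\epsilon^4)x^2+2\epsilon^2(1-x^2)$. Its larger singular value is therefore
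\[
\tfrac12\Big[(1-\epsilon^2)x+\sqrt{(1-\epsilon^2)^2x^2+4\epsilon^2}\Big].
\]
This is a convex function of $x$ that equals $\epsilon$ at $x=0$ and $1$ at $x=1$. It follows that $\|B_2B_1\|\le\epsilon+(1-\epsilon)g$, and so $\Delta\ge(1-\epsilon)\Delta^{\mathrm{CUE}}$.
\end{proof}

For general gate ensembles, Yada \emph{et al.} \cite{Yada} proved $\Delta\ge(1-\epsilon)^2\Delta^{\mathrm{CUE}}$, where $1-\epsilon$ is the gap of a single gate. Equation~\eqref{eq:gaps} removes the square, uses the exact value of $\epsilon$ over all replica numbers, and adds upper bounds. Recent results on the gaps of Haar brickwork circuits \cite{BaerHaah,DongFan} thus carry over to the COE and CSE within the factors $4/5$ and $1/2$.

The ordering also extends to the transfer-matrix spectrum of a closely related monitored circuit. Replace every gate by a product of two independent gates from the same ensemble, so that a full time step becomes $\mathcal M\mathcal L_2^2\mathcal M\mathcal L_1^2$. The operators $\mathcal L_i$ are Hermitian, because $C_\mu$ and $\pi_\mu(J^{-1})C_\mu$ are unitary involutions. The operator $\mathcal M$ is Hermitian as well. The eigenvalues of the time step are therefore the numbers $s_j^2$, and all of them follow the order in Eq.~\eqref{eq:order}.

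\section{\label{sec:conclusions}Conclusions}

We have determined how Dyson's circular ensembles compose in even dimension. The characteristic rotation reduces an invariant ensemble to one number for each representation of $\mathrm{SO}(N+1)$. Up to sign, this number is the inverse dimension $1/D_\mu$ for the COE, and the largest possible value $1/F_\mu$ for the CSE. These values lead to exact identities with commutators and squares of Haar matrices. In large dimension, they imply that three time-reversal-symmetric gates are necessary and sufficient to approach the CUE in total variation. They also show that the nonmonotonic order found in Ref.~\cite{KRS} persists for all replica numbers, in the sense of Theorem~\ref{thm:circuit}.

Our comparison concerns integer replica numbers. It does not establish the order of the critical measurement rates, which involves a replica limit. Another open direction is the composition of gates from the remaining classes of the ten-fold way, where a topological index may affect the number of gates required.

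\appendix

\section{\label{app:char}Character formula for the characteristic rotation}

We prove Lemma~\ref{lem:char}. Let $J_0$ be the antidiagonal matrix with entries $(J_0)_{j,N+1-j}=(-1)^{j-1}$, which is real, antisymmetric and unitary. The map $\theta(G)=J_0(G^T)^{-1}J_0^{-1}$ is the diagram automorphism of $\mathrm{SL}(N,\mathbb C)$, since its differential sends the matrix unit $e_{j,j+1}$ to $e_{N-j,N-j+1}$. It fixes the highest weight of $\pi_\mu$. There is hence a unique operator $\Theta$ that fixes the highest-weight vector and satisfies $\Theta\pi_\mu(G)\Theta^{-1}=\pi_\mu(\theta(G))$. By Schur's lemma, $\Theta$ is unitary and $\Theta^2=1$.

In type $A_{2n-1}$, Jantzen's theorem (Satz~9 of Ref.~\cite{Jantzen}; see also the Corollary in Ref.~\cite{KLP}) states that for $h=\mathrm{diag}(h_1,\dots,h_N)$,
\begin{equation}\label{eq:jantzen}
\tr[\pi_\mu(h)\Theta]=o_\mu(z),
\end{equation}
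where $z$ has the eigenvalues $1$ and $(h_j/h_{N+1-j})^{\pm1}$, $1\le j\le n$. Both sides are unchanged by rescaling $h$, so this holds for every diagonal unitary $h$.

Set $C_\mu=\pi_\mu(J_0)^{-1}\Theta$. For unitary $U$ we have $\theta(U)=J_0U^*J_0^{-1}$. This gives $C_\mu\pi_\mu(U)C_\mu^{-1}=\pi_\mu(U^*)$ and $C_\mu^2=\pi_\mu(J_0^{-2})=1$.

It follows that $\pi_\mu(G)C_\mu=C_\mu\pi_\mu(G^T)^{-1}$ for unitary $G$, so that $\tr[\pi_\mu(U)C_\mu]$ is invariant under congruence. By Wigner's normal form, we may then assume $U=hJ_0$ with $h$ diagonal. In this case
\[
\tr[\pi_\mu(U)C_\mu]=\tr[\pi_\mu(h)\Theta],\qquad -UU^*=\mathrm{diag}(h_j/h_{N+1-j})_{j=1}^N .
\]
Equation~\eqref{eq:jantzen} now proves Eq.~\eqref{eq:twist}.

To evaluate $\tr C_\mu=o_\mu(R(1))$, we use Weyl's character formula for the rotation angles $\varphi_j$,
\[
o_\mu=\frac{\det[\sin(l_i\varphi_j)]}{\det[\sin(\rho_i\varphi_j)]}.
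\]
At $\varphi_j=\pi+\varepsilon_j$ we have $\sin(l_i\varphi_j)=(-1)^{l_i-1/2}\cos(l_i\varepsilon_j)$. As $\varepsilon\to0$, the leading term of $\det[\cos(l_i\varepsilon_j)]$ is a constant times $\prod_{i<j}(l_i^2-l_j^2)(\varepsilon_i^2-\varepsilon_j^2)$. The ratio therefore tends to $(-1)^{|\mu|}F_\mu$.

Finally, the shifted highest weight of $\pi_\mu$ is $(l_1,\dots,l_n,-l_n,\dots,-l_1)$. By Weyl's dimension formula, $d_\mu$ is $\prod_{i<j}(l_i^2-l_j^2)^2\prod_j2l_j$ divided by its value at $l=\rho$. This equals $D_\mu F_\mu$.

\section{\label{app:sum}Sums over representations}

We prove Lemma~\ref{lem:sum}. Put $a_m=\mu_m-\mu_{m+1}$ with $\mu_{n+1}=0$, so that the $a_m$ range independently over the nonnegative integers. Each factor in
\begin{equation}\label{eq:Fsplit}
F_\mu=\prod_{i<j}\frac{l_i-l_j}{\rho_i-\rho_j}\ \prod_{i<j}\frac{l_i+l_j}{\rho_i+\rho_j}
\end{equation}
is at least one, and is nondecreasing in every $a_m$. We will bound these factors by the weighted inequality of arithmetic and geometric means, a device familiar from estimates of Witten zeta functions \cite{GLM}. We write $H_m=\sum_{j=1}^m1/j$, with $H_0=0$, and assume $n\ge4$.

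\emph{Comparison of $D_\mu$ and $F_\mu$.} Let $y_i=l_i/\rho_i\ge1$. Then
\[
\frac{l_i+l_j}{\rho_i+\rho_j}\ge y_i^{\rho_i/(\rho_i+\rho_j)}\,y_j^{\rho_j/(\rho_i+\rho_j)}.
\]
As $\rho_i\ge\frac12$, the total exponent of $y_i$ in the product of these bounds is at least $\frac12\sum_{j\ne i}(n-j+1)^{-1}\ge\frac12(H_n-1)$. Since $\prod_iy_i=D_\mu/F_\mu$, we obtain
\begin{equation}\label{eq:ratio}
D_\mu/F_\mu\le F_\mu^{\,2/(H_n-1)}.
\end{equation}

\emph{Summability.} For $m<n$ let $b_m=1+a_m$ and $w_m=1$. Let $b_n=1+2a_n$ and $w_n=\frac12$. Then $l_i=\sum_{m\ge i}w_mb_m$ and $\rho_i=\sum_{m\ge i}w_m$. Every factor in Eq.~\eqref{eq:Fsplit} is thus a weighted arithmetic mean of the $b_m$, which we bound below by the corresponding geometric mean.

The difference factors with $i=m<j$ contribute the exponent $\sum_{j>m}(j-m)^{-1}=H_{n-m}$ to $b_m$. Each sum factor with $i\le m$ contributes at least $1/(4n)$, and there are at least $m(n-1)/2\ge mn/4$ such factors. Hence
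\[
F_\mu\ge\prod_{m=1}^n(1+a_m)^{v_m},\qquad v_m=\frac m{16}+H_{n-m}.
\]
The minimum of $v_m$ over $m$ diverges as $n\to\infty$, so all $v_m\ge6$ for large $n$. For $x\ge2$ we have $\sum_{b\ge1}b^{-x}\le1+3\cdot2^{-x}$. For large $n$, this gives
\begin{equation}\label{eq:zeta}
\sum_\mu F_\mu^{-1/3}\le\prod_{m\ge1}\big(1+3\cdot2^{-m/48}\big)<\infty,
\end{equation}
with a bound independent of $n$.

\emph{Smallest values.} Suppose that $|\mu|=\sum_mma_m\ge3$. Then $a_m\ge1$ for some $m\ge3$, or $a_1\ge3$, or $a_1,a_2\ge1$, or $a_2\ge2$. By monotonicity, $F_\mu$ is at least one of
\[
F_{(1^m)}\ \ (3\le m\le n),\qquad F_{(3)},\qquad F_{(2,1)},\qquad F_{(2,2)}.
\]
For a fixed partition, $D_\mu$ grows as a positive constant times $N^{|\mu|}$, and $D_\mu/F_\mu\to1$. This covers $(1^3)$, $(3)$, $(2,1)$ and $(2,2)$. For $4\le m\le n$, we have $D_{(1^m)}=\binom{N+1}{m}$ and therefore
\[
F_{(1^m)}=\binom{N+1}{m}\frac{N+1-2m}{N+1}\ge\frac1{N+1}\binom{N+1}{4}.
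\]
There is thus a constant $c>0$ such that $F_\mu\ge cN^3$ for all $|\mu|\ge3$ and large $N$. Together with Eq.~\eqref{eq:values}, this proves the first claim of the lemma.

\emph{Conclusion.} For large $n$, Eq.~\eqref{eq:ratio} gives $D_\mu^2/F_\mu^4\le F_\mu^{-5/3}$. By Eq.~\eqref{eq:zeta},
\[
\sum_{|\mu|\ge3}\frac{D_\mu^2}{F_\mu^4}\le(cN^3)^{-4/3}\sum_\mu F_\mu^{-1/3}=O(N^{-4}).
\]
The two terms with $|\mu|=2$ are $O(N^{-4})$ by Eq.~\eqref{eq:values}. This completes the proof.

\emph{Three COE gates on two qubits.} For $N=4$, let $u=2l_1$ and $v=2l_2$, which are odd integers with $u>v\ge1$. Then $F_\mu=(u^2-v^2)/8$ and $D_\mu=F_\mu uv/3$. Equation~\eqref{eq:density} gives
\[
4\delta^2\le\|f-1\|_2^2=\sum_{\mu\ne0}\frac{F_\mu^2}{D_\mu^4}=\sum_{(u,v)\ne(3,1)}\frac{81}{u^4v^4F_\mu^2}.
\]
The term $(5,1)$ equals $0.0144$. We bound the others using $\sum_{u\text{ odd}}u^{-4}=\pi^4/96$. The terms with $v=1$ and $u\ge7$ have $F_\mu\ge6$, and sum to less than $0.0017$. Those with $v\ge3$ have $u\ge5$ and $F_\mu\ge2$, and sum to less than $0.0007$. Hence $4\delta^2<0.0168$, and $\delta<0.065$.

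\end{document}
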